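# Prescribing the Fluctuations of Polynomial Multi-Matrix Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $d\ge2$ Hermitian $N\times N$ matrices with density proportional to $\exp(-N\operatorname{Tr}V)$, where $V$ is a polynomial not depending on $N$. Fix finitely many selfadjoint polynomials, linearly independent modulo constants and commutators. We show that, for a suitable $V$, their normalized traces converge to any given interior point of the closed set of matricial values, and fluctuate around it like a vector with density proportional to $\exp(-N^2g)$. Here $g$ is any non-negative polynomial which vanishes only at the origin and tends to infinity at infinity. This determines exactly which means and covariances of these traces occur in second order limit distributions of confining polynomial models. It also shows that their possible limit laws are dense among all probability distributions.

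## 1. Introduction

For one random matrix in the one-cut regime, the fluctuations of traces are Gaussian, and their covariance sees the potential only through the endpoints of the spectrum [AJM, J]. Mingo and Speicher [MS] gave an algebraic derivation of this covariance from the Schwinger-Dyson equations. They were looking for a version for several matrices, and observed that their argument does not extend. This leaves the question of what restrictions, if any, the fluctuations of a multi-matrix model obey.

We will answer this question for the means and covariances of any finite family of traces. Already for two matrices, the only restrictions are strict forms of the obvious positivity conditions. We will also see that the fluctuations need not be Gaussian, nor of order one: every isolated zero of a non-negative polynomial, however degenerate, describes the fluctuations of some two-matrix model. The potentials are polynomials with a single trace, but they are not explicit and we do not bound their degree.

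## 2. Notations and Prerequisites

### 2.1. Matrices

Our references for free probability are [VDN, NS]. We write $H_N$ for the Hermitian $N\times N$ matrices, $\operatorname{tr}=N^{-1}\operatorname{Tr}$, and $\|X\|=\max_i\|X_i\|$ for $X\in H_N^d$. Balls of matrices refer to this norm. Traces act on tuples componentwise. The semicircle law on $[-2,2]$ is denoted by $\sigma$. Constants $c,C>0$ never depend on $N$.

### 2.2. Non-commutative derivatives

For a monomial $p\in\mathbb C\langle x_1,\dots,x_d\rangle$ and a word $I=(i_1,\dots,i_j)$ put
$$\partial_Ip=\sum_{p=p_0x_{i_1}p_1\cdots x_{i_j}p_j}p_0\otimes\dots\otimes p_j,\qquad D_ip=\sum_{p=p_0x_ip_1}p_1p_0,$$
and extend linearly. Thus $\partial_\emptyset p=p$, and $Dp=(D_1p,\dots,D_dp)$ is the gradient of $\operatorname{Tr}p$. For $I\neq\emptyset$ we have the chain rule
$$\partial_I(f\circ\Phi)=\sum_{I=I_1\cdots I_l}\ \sum_{j_1,\dots,j_l}(\partial_{(j_1,\dots,j_l)}f)(\Phi)\,\#\,(\partial_{I_1}\Phi_{j_1},\dots,\partial_{I_l}\Phi_{j_l}).\tag{2.1}$$
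Here $I$ is cut into non-empty subwords, and $\#$ inserts its arguments in place of the tensor signs.

### 2.3. Smooth functions

We use a simple variant of the spaces of [JNP]. With $\|\cdot\|_\pi$ the projective tensor norm built from the operator norm, let
$$\|p\|_{r,R}=\sup\{\|\partial_Ip(X)\|_\pi:\ |I|\le r,\ N\ge1,\ X\in H_N^d,\ \|X\|\le R\}.$$
A *smooth function* is a family of maps $H_N^d\to M_N(\mathbb C)$ which is the pointwise limit of a sequence of polynomials that is Cauchy for all these norms. The derivatives $\partial_I$ and $D_i$ extend to the space $\mathcal C$ of smooth functions. (The limit $\partial_If(X)$ is determined by the ordinary derivatives of $f$ at $X\oplus\dots\oplus X$.)

We have $\|ff'\|_{r,R}\le(r+1)\|f\|_{r,R}\|f'\|_{r,R}$ and $\|D_if\|_{r,R}\le(r+1)\|f\|_{r+1,R}$. By (2.1), composition with selfadjoint tuples preserves $\mathcal C$ and is jointly continuous.

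Duhamel's formula bounds the $j$-th derivative of $e^{i\xi x_1}$ by $|\xi|^j$. By Fourier inversion, $h\mapsto h(x_1)$ therefore maps $C^\infty(\mathbb R)$ continuously into $\mathcal C$. In the same way, for $\rho\in C^\infty(\mathbb R^2)$ the Schur multiplier $\rho(A)\#B$ is a smooth function of $(A,B)$. In a basis with $A=\operatorname{diag}(a_1,\dots,a_N)$ its entries are $\rho(a_i,a_j)B_{ij}$.

Put $\|f\|_r=\sup_R\|f\|_{r,R}$, and let $\mathcal C_b$ be the real space of selfadjoint $f\in\mathcal C$ for which all these norms are finite. Fix real $\vartheta_R\in C_c^\infty(\mathbb R)$ with $\vartheta_R(x)=x$ on $[-R,R]$ and $|\vartheta_R(x)|\le|x|$. The cutoff
$$f^{[R]}=f(\vartheta_R(x_1),\dots,\vartheta_R(x_d))$$
agrees with $f$ on the ball of radius $R$. It maps selfadjoint smooth functions continuously into $\mathcal C_b$.

### 2.4. Gaussian matrices

Let $\gamma_N$ be the law of $d$ independent GUE matrices $Z=(Z_1,\dots,Z_d)$, with density proportional to $\exp(-\frac N2\sum\operatorname{Tr}Z_i^2)$. We always write $A=Z_1$ and $B=Z_2$. Besides asymptotic freeness and the genus expansion, we need the following facts; see [AGZ] for the first two and [HT] for the third.

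**(G1)** $\|Z\|\to2$ in probability. A function which is $L$-Lipschitz for the Hilbert-Schmidt norm deviates from its mean by more than $s$ with probability at most $2e^{-Ns^2/2L^2}$. The $s$-neighbourhood of a set of measure at least $1/2$ has measure at least $1-e^{-Ns^2/2}$.

**(G2)** Put $\mathcal E(\mu,\mu')=-\iint\log|x-x'|\,d\mu\,d\mu'$ and $\mathcal E(\mu)=\mathcal E(\mu,\mu)$. The spectral measure of $A$ satisfies a large deviation principle at speed $N^2$, with good rate function $\mathcal I(\mu)=\frac12\int x^2d\mu+\mathcal E(\mu)-\frac34$. Where this is finite,
$$\mathcal I(\mu)=\mathcal E(\mu-\sigma)+\int\zeta\,d\mu,$$
with $\zeta\ge0$ vanishing on $[-2,2]$. The form $\mathcal E$ is positive definite on differences of such measures.

**(G3)** Consider an $n\times n'$ matrix with independent centred complex Gaussian entries of variance $1/N$, where $n/N\to\alpha$ and $n'/N\to\alpha'<\alpha$. Its smallest singular value tends to $\sqrt\alpha-\sqrt{\alpha'}$ in probability.

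## 3. Fluctuations of ensembles with a polynomial potential

We call a selfadjoint polynomial $V$ *confining* if it equals $c\sum_ix_i^{2n}$, with $c>0$ and $n\geq1$, plus terms of lower degree. Let $X_N$ have the law
$$d\mu_N^V(X)\propto\exp\{-N\operatorname{Tr}V(X)\}\,dX\qquad\text{on }H_N^d.$$
Integration by parts gives, for a polynomial $p$ and for $f$ a polynomial or in $\mathcal C_b$,
$$\mathbb E\Big[\Big(\operatorname{Tr}(pD_iV)-\tfrac1N(\operatorname{Tr}\otimes\operatorname{Tr})(\partial_ip)\Big)\operatorname{Tr}f\Big]=\mathbb E\operatorname{tr}(pD_if).\tag{3.1}$$
As in [MSS], the ensemble has the *second order limit distribution* $(\varphi_1,\varphi_2)$ if, for all polynomials, $\mathbb E\operatorname{tr}p\to\varphi_1(p)$ and $\operatorname{Cov}(\operatorname{Tr}p,\operatorname{Tr}f)\to\varphi_2(p,f)$, and all higher cumulants of traces tend to zero. In this case (3.1) yields the Schwinger-Dyson equations of first and second order:
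$$\varphi_1(pD_iV)=\varphi_1\otimes\varphi_1(\partial_ip),\tag{3.2}$$
$$\varphi_2(pD_iV,f)=\varphi_2\big([\varphi_1\otimes\mathrm{id}+\mathrm{id}\otimes\varphi_1](\partial_ip),f\big)+\varphi_1(pD_if).\tag{3.3}$$

**Definition 3.1.** A tuple $q=(q_1,\dots,q_k)$ of selfadjoint polynomials is *independent* if $Dq_1,\dots,Dq_k$ are linearly independent. Equivalently, the $q_j$ are linearly independent modulo constants and sums of commutators. We denote by $\Omega(q)$ the interior of the closure of
$$\{\operatorname{tr}q(M):M\in H_n^d,\ n\ge1\}\subset\mathbb R^k.$$

Direct sums show that this closure is convex. For independent $q$ it lies in no hyperplane, so $\Omega(q)$ is dense in it. One may take for $q$ a basis of all polynomials up to a given degree, modulo constants and commutators.

**Theorem 3.2.** *Let $d\ge2$, let $q$ be independent, and let $t\in\Omega(q)$. Let $g$ be a real polynomial on $\mathbb R^k$ with $g(0)=0$, $g>0$ elsewhere, and $g\to\infty$ at infinity. Let $Y_N$ be a random vector with density proportional to $e^{-N^2g}$. Then there is a confining polynomial $V$ with the following properties.*

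1. *For each polynomial $p$, $\operatorname{tr}p(X_N)$ converges in probability and in moments to a constant $\varphi_1(p)$, and $\varphi_1(q)=t$.*
2. *The bounded Lipschitz distance between the laws of $\operatorname{Tr}q(X_N)-Nt$ and $NY_N$ tends to zero.*
3. *If the Hessian $g''(0)$ is invertible, then $X_N$ has a second order limit distribution, and $(\varphi_2(q_i,q_j))_{i,j}=g''(0)^{-1}$.*

Quadratic $g$ give the solution of the truncated moment problem of second order.

**Corollary 3.3.** *Let $d\ge2$, let $q$ be independent, let $t\in\mathbb R^k$, and let $\Sigma$ be a real symmetric $k\times k$ matrix. The following are equivalent.*

1. *The ensemble of some confining polynomial has a second order limit distribution with $\varphi_1(q_i)=t_i$ and $\varphi_2(q_i,q_j)=\Sigma_{ij}$.*
2. *$t\in\Omega(q)$ and $\Sigma$ is positive definite.*

For instance, a two-matrix model can have exactly the moments of a semicircular system up to any given degree, together with an arbitrary non-degenerate covariance up to that degree. Degenerate $g$ lead to non-Gaussian laws.

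**Corollary 3.4.** *Let $d\ge2$, let $q$ be independent, and let $t\in\Omega(q)$.*

1. *Let $g$ be a polynomial which is positive away from $0$ and satisfies $g(s^{w_1}x_1,\dots,s^{w_k}x_k)=sg(x)$ for $s>0$, with weights $w_j>0$. Then, for some confining $V$, the vector $\big(N^{2w_j}(\operatorname{tr}q_j(X_N)-t_j)\big)_j$ converges in law to the density proportional to $e^{-g}$.*
2. *The laws which occur as limits of $\operatorname{Tr}q(X_N)-Nt$, for confining $V$, are weakly dense in the probability measures on $\mathbb R^k$.*

That the covariance of several matrices can depend on the potential was shown by an example in [MSS]. Gaussian fluctuations near the quadratic potential are due to Guionnet and Maurel-Segala [GM1]. Jekel, Nikitopoulos and Parraud [JNP] obtained asymptotic expansions for smooth potentials with Hessian close to the identity, and first order limits of some models at low temperature were found in [GM2]. For one matrix with several non-critical cuts, a discrete Gaussian term appears [BG]. These works start from the potential. We are not aware of an earlier solution of the inverse problem.

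Corollary 3.3 should also be compared with the quantum matrices of [MS]. There one has $\varphi_2(p,f)=\varphi_1(pf)-\varphi_1(p)\varphi_1(f)$, so each covariance is a function of finitely many moments. For two or more classical matrices no formula of this kind can hold for all potentials.

Some ingredients of the proof are familiar. Double trace terms are known to produce new critical behaviour [DDSW]. Pair interactions of eigenvalues arise as determinants from auxiliary Gaussian matrices, as in the $O(n)$ model [K]. Gaussian linearization and the laws $e^{-x^{2n}}$ are classical for Curie-Weiss models [EN]. Our task is to control arbitrary mixed traces exactly, without additional matrices and without double traces in the potential.

The plan is as follows. Section 4 provides uniform estimates near the Gaussian ensemble. In Section 5 we construct a function $\Psi$ of Gaussian matrices which has the moments $t$ and ignores a large corner of $B$. We also find a double trace term which makes $k$ directions exactly flat. In Section 6 we use the ignored corner to produce double traces as the Jacobian of a change of variables. In Section 7 we tie $\operatorname{tr}q$ to the flat directions and shape their effective potential.

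## 4. Small perturbations of the Gaussian ensemble

For $W\in\mathcal C_b$ put
$$F_N(W)=-N^{-2}\log\int e^{-N\operatorname{Tr}W}d\gamma_N,\qquad d\gamma_N^W=e^{N^2F_N(W)-N\operatorname{Tr}W}d\gamma_N.$$
Then $F_N'(W)[f]=\mathbb E\operatorname{tr}f$ and $F_N''(W)[f,f']=-\operatorname{Cov}(\operatorname{Tr}f,\operatorname{Tr}f')$ under $\gamma_N^W$.

The next proposition, and the use of Langevin dynamics in its proof, are close to [JNP]. We include a proof because we need uniformity in $W$.

**Proposition 4.1.** *Let $W,f,f_j\in\mathcal C_b$ and $\|W\|_2<\varepsilon_0:=1/(4d)$.*

(a) *One can couple $Z\sim\gamma_N^W$ and $G\sim\gamma_N$ so that $\|Z-G\|\le\|W\|_1$.*

(b) *For $n\ge1$ we have $|F_N^{(n)}(W)[f_1,\dots,f_n]|\le C\prod_j\|f_j\|_n$, where $C$ depends only on $d$, $n$ and a bound for $\|W\|_n$.*

(c) *There is a number $\tau_W(f)$ with $|F_N'(W)[f]-\tau_W(f)|\le C\|f\|_4N^{-2}$, where $C$ depends only on $d$ and a bound for $\|W\|_5$.*

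We first prove a Gaussian estimate of the type introduced in [CGP].

**Lemma 4.2.** *Let $f\in\mathcal C_b$ have any number of variables, and let $G^N$ be a tuple of independent GUE matrices of size $N$. There is an absolute constant $C$ such that, for all $L$ and $N$,*
$$|\mathbb E\operatorname{tr}f(G^{LN})-\mathbb E\operatorname{tr}f(G^N)|\le\frac C{N^2}\sum_{\alpha,\beta}\sup\|\partial_{(\alpha,\beta,\alpha,\beta)}f\|_\pi.$$

*Proof.* Let $G=\sqrt\theta\,G^{LN}+\sqrt{1-\theta}\,G^\oplus$, where $G^\oplus$ is an independent direct sum of $L$ independent copies of $G^N$. Let $\omega_a$ be the normalized trace of the $a$-th diagonal block, and put $\omega_{ab}=\omega_a-\omega_b$. Gaussian integration by parts gives
$$\frac d{d\theta}\mathbb E\operatorname{tr}f(G)=\frac12\sum_\alpha\mathbb E\Big(\operatorname{tr}\otimes\operatorname{tr}-\frac1L\sum_a\omega_a\otimes\omega_a\Big)(\partial_\alpha D_\alpha f)=-\frac1{4L^2}\sum_{\alpha,a,b}\mathbb E\,(\omega_{ab}\otimes\omega_{ab})(\partial_\alpha D_\alpha f).$$
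Fix $\alpha,a,b$, and let $G'$ be an independent copy of $G$. Let $u(s)$ be the last expectation, with the first tensor factor evaluated at $G$ and the second at $G_s=sG+\sqrt{1-s^2}G'$. Such a mixed evaluation is a compression of the evaluation at $G\oplus G_s$, so it obeys the same norm bounds. Exchanging the blocks $a$ and $b$ of $G'$ shows that $u(0)=0$.

A second integration by parts expresses $u'(s)$ as the expectation of $\sum_\beta(\partial_\beta\otimes\partial_\beta)\partial_\alpha D_\alpha f$ under the functional
$$p_1\otimes p_2\otimes p_3\otimes p_4\mapsto\mathbb E_H[\omega_{ab}(p_1Hp_2)\,\omega_{ab}(p_3Hp_4)],$$
where $H$ is an independent copy of one component of $G$. The entries of $H$ have variance at most $1/N$, so $\mathbb E|\omega_{ab}(p_1Hp_2)|^2\le2N^{-2}\|p_1\|^2\|p_2\|^2$. Thus the functional has norm at most $2N^{-2}$.

Finally, $(\partial_\beta\otimes\partial_\beta)\partial_\alpha D_\alpha f$ is a sum of four terms. Each comes from $\partial_{(\alpha,\beta,\alpha,\beta)}f$ or $\partial_{(\beta,\alpha,\beta,\alpha)}f$ by multiplying the two outer factors and rotating. These operations do not increase the projective norm. ∎

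*Proof of Proposition 4.1.* Take independent $G^{(n)}\sim\gamma_N$ and $0<\epsilon<1$. Put $Z^{(0)}=0$ and
$$Z^{(n)}=(1-\epsilon)Z^{(n-1)}-\epsilon DW(Z^{(n-1)})+\sqrt{2\epsilon}\,G^{(n)}.\tag{4.1}$$
Our assumption gives $\sum_j\|\partial_jD_iW\|_\pi\le\frac12$. So (4.1) is the Euler scheme of an ergodic Langevin diffusion with Lipschitz drift and invariant law $\gamma_N^W$. For fixed $N$, the law of $Z^{(n)}$ tends to $\gamma_N^W$ if we first let $\epsilon\to0$ with $n\epsilon$ fixed, and then let $n\epsilon\to\infty$. It suffices to prove bounds which are uniform in $n$ and $\epsilon$.

Comparing (4.1) with the scheme for $W=0$ gives (a).

For (b), assume $\|f_j\|_n\le1$, replace $W$ by $W+\sum_{j\ge2}u_jf_j$ with $u$ small, and differentiate (4.1) in $u$. By induction on its order, the norm $b_m$ of a derivative of $Z^{(m)}$ satisfies $b_m\le(1-\epsilon/2)b_{m-1}+C\epsilon$, and so is bounded. Hence the derivatives of $\mathbb E\operatorname{tr}f_1(Z^{(m)})$ are bounded. These bounds pass to the limit by the Arzelà-Ascoli theorem.

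For (c), regard $Z^{(n)}$ as a smooth function of the $nd$ matrices $G_i^{(m)}$. For a word $I$ in the letters $(m,i)$, let $m(I)$ be the smallest $m$ which occurs, and put $b_n(I)=\max_i\sup\|\partial_IZ_i^{(n)}\|_\pi$. If $|I|=1$, then $b_n(I)\le\sqrt{2\epsilon}(1-\epsilon/2)^{n-m(I)}$. If $2\le|I|\le4$, then (2.1) gives
$$b_n(I)\le(1-\epsilon/2)b_{n-1}(I)+C\epsilon\sum_{I=I_1\cdots I_l,\ l\ge2}\ \prod_ab_{n-1}(I_a).$$
By induction on $|I|$ we obtain $b_n(I)\le C\epsilon^{|I|/2}e^{-\epsilon(n-m(I))/4}$. So for $f\circ Z^{(n)}$ the sum in Lemma 4.2 is at most
$$C\|f\|_4\,\epsilon^2\sum_{m,m'\le n}e^{-\epsilon(n-\min(m,m'))/4}\le C\|f\|_4.$$
Thus $e_N=F_N'(W)[f]$ satisfies $|e_{LN}-e_N|\le C\|f\|_4N^{-2}$. It follows that $|e_L-e_N|\le C\|f\|_4(L^{-2}+N^{-2})$, which proves (c). ∎

Let us record the consequences. Put $F(W)=\int_0^1\tau_{sW}(W)\,ds$, and let $W$ range over the set $\|W\|_2<\varepsilon_0$ in a finite-dimensional subspace of $\mathcal C_b$. The following statements hold locally uniformly in $W$.

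**(F1)** $F_N\to F$ with all derivatives, $F$ satisfies the bounds (b), and $F'(W)=\tau_W$. We put $\Sigma_W=-F''(W)$.

**(F2)** $N^2(F_N-F)$ and its first derivatives are bounded.

**(F3)** For a tuple $f$ in $\mathcal C_b$, the Laplace transform of $\operatorname{Tr}f-N\tau_W(f)$ under $\gamma_N^W$ converges to that of a centred Gaussian vector with covariance matrix $\Sigma_W(f,f)$.

For (F3), expand $N^2F_N(W-u\cdot f/N)$ to third order.

By (a) and (G1), $\|Z\|\le4$ outside an event of exponentially small probability. So we may extend $\tau_W$ to $\mathcal C$ by $\tau_W(f)=\tau_W(f^{[4]})$ and linearity. Then $\tau_0$ is the trace of a semicircular system.

In the Gaussian case the inner bracket in (3.1) is centred and has bounded variance. Hence, for $f\in\mathcal C_b$,
$$\Sigma_0(f,f)=0\quad\Longrightarrow\quad\tau_0(pD_if)=0\ \text{ for all }i\text{ and all }p\in\mathcal C.\tag{4.2}$$

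## 5. Prescribed moments and flat directions

From now on $q$ and $t$ are as in Theorem 3.2. Given $x_0\in(-2,2)$, put $P=1_{(x_0,\infty)}(A)$. We call $PBP$ the *corner* of $B$. A smooth function is *blind* if it depends only on $A$ and $B-PBP$.

**Lemma 5.1.** *There are $x_0\in(-2,2)$, an open interval $J\subset(-2,2)$, and selfadjoint blind functions $\Psi=(\Psi_1,\dots,\Psi_d)$ with the following properties.*

(a) *$\Psi_1=h(A)$ with $h$ smooth, bounded and non-decreasing, and $\Psi_i=P\Psi_iP$ for $i\ge2$.*

(b) *$\Psi$ is obtained by algebraic operations and smooth functional calculus from $B$ and finitely many bounded functions of $A$, each constant on $J$.*

(c) *The tuple $\psi=(q\circ\Psi-t)^{[4]}$ satisfies $\tau_0(\psi)=0$, and $\Sigma_0(\psi,\psi)$ is positive definite.*

*Proof.* We start with a family of deterministic matrices. Choose $k+1$ matrix tuples whose values of $\operatorname{tr}q$ span a simplex with $t$ in its interior. Choose a further tuple $M^0$, of size at least two, such that

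- no non-zero polynomial of degree at most $\max_j\deg q_j$ vanishes at $M^0$;
- $M_1^0$ is diagonal with simple spectrum, disjoint from the spectra of the first components of the $k+1$ tuples.

A generic tuple of large size has these properties after a unitary conjugation.

As $q$ is independent, $\operatorname{tr}q$ is a submersion at $M^0$. By unitary invariance and simplicity of the spectrum, it remains one on the tuples with diagonal first component. So there is a continuous family $M^0(s)$, for $s\in\mathbb R^k$ with $|s|\le s_0$, which has both properties and satisfies $\operatorname{tr}q(M^0(s))=\operatorname{tr}q(M^0)+s$.

Form a direct sum in which copies of $M^0(s)$ occupy a small rational fraction $\alpha$ of the dimension. Fill the rest with copies of the $k+1$ tuples. With suitable proportions we obtain $M(s)\in H_n^d$ such that
$$|\operatorname{tr}q(M(s))-t-\alpha s|\le\alpha s_0/3.$$
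Repeating the summands makes $n$ as large as we wish. After one permutation of the basis, $M_1(s)$ is diagonal and non-decreasing for all $s$.

Next we copy $M=M(s)$ into the Gaussian matrices, using Voiculescu's construction of matrix units by polar decomposition. Divide $(-2,2)$ into intervals $J_0<J_1<\dots<J_n$ of equal $\sigma$-measure, and let $x_0$ separate $J_0$ from $J_1$. Take $\chi_a\in C_c^\infty(J_a)$, with values in $[0,1]$ and equal to $1$ on most of $J_a$. Take a smooth non-decreasing $h$, depending linearly on $M_1$, which equals $(M_1)_{aa}$ on $\operatorname{supp}\chi_a$ for $a\ge1$ and is constant to the left and to the right of all these supports.

Let $(L^j)_j$ be a basis of $H_n^{d-1}$, with components $L_2^j,\dots,L_d^j$. Let $\omega_j\ge0$ be non-zero functions in $C_c^\infty(J_0)$ with disjoint supports. For $\eta>0$, $a\ge1$ and $i\geq2$ put
$$B_a=\chi_a(A)B\chi_0(A),\qquad v_a=B_a(\eta+B_a^*B_a)^{-1/2},$$
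$$\Psi_1=h(A),\qquad\Psi_i=\sum_{a,b=1}^nv_a\Big((M_i)_{ab}+\eta\sum_j(L_i^j)_{ab}\,\omega_j(A)B\omega_j(A)\Big)v_b^*.$$
These functions are blind. They satisfy (a), and (b) holds for any interval $J$ on which $\chi_1=1$.

Now evaluate at free semicircular elements $A,B$, and put $p_a=1_{J_a}(A)$. In the algebra compressed by $p_0$, the element $p_0Bp_aBp_0$ has the limit law of square Wishart matrices, so it has no kernel. Let first $\chi_a\to1_{J_a}$ and then $\eta\to0$. The contractions $v_a$ converge in $L^2$ to partial isometries from $p_0$ onto $p_a$.

Thus $\Psi$ converges, boundedly and in $L^2$, uniformly in $s$. The limit is a copy of $M(s)$ under $1-p_0$, plus a scalar tuple under $p_0$ which is bounded independently of $n$. For large $n$ and a good enough approximation we get
$$|\tau_0(q\circ\Psi)-t-\alpha s|\le\alpha s_0\qquad(|s|\le s_0).$$
By Brouwer's theorem, $\tau_0(\psi)=0$ for some $s$.

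It remains to treat the covariance. Moving $B$ in the direction $\omega_j(A)$ does not change the $v_a$. So, for $c\in\mathbb R^k$,
$$\eta^{-1}\tau_0\big(\omega_j(A)D_2(c\cdot\psi)\big)=\sum_{i\ge2}\tau_0\Big(D_i(c\cdot q)(\Psi)\sum_{a,b}(L_i^j)_{ab}\,v_a\omega_j(A)^3v_b^*\Big).\tag{5.1}$$
In the limit above this tends, uniformly in $s$, to
$$\sigma(\omega_j^3)\sum_{i\ge2}\operatorname{Tr}\big(D_i(c\cdot q)(M)L_i^j\big).$$
By the choice of $M^0$, the common kernel of these limiting linear forms in $c$ is
$$\mathcal L=\{c:D_i(c\cdot q)=0\text{ for all }i\ge2\}.$$
The forms (5.1) also vanish on $\mathcal L$. Since rank is lower semicontinuous, their common kernel equals $\mathcal L$ for all $s$, once the approximation is good enough.

Suppose that $\Sigma_0(c\cdot\psi,c\cdot\psi)=0$. By (4.2) we have $c\in\mathcal L$, so $\operatorname{Tr}c\cdot q(X)=\operatorname{Tr}p(X_1)$ for a polynomial $p$ in one variable. Now (4.2) with $i=1$ shows that $(p\circ h)'=0$ on $[-2,2]$. As $h$ is not constant there, $p$ is constant, and therefore $c=0$. ∎

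The next lemma rests on the fact that for one matrix the rate function is exactly quadratic on measures supported in $[-2,2]$. This is also what lies behind the universality in one variable.

**Lemma 5.2.** *There are functions $\ell=(\ell_1(A),\dots,\ell_k(A))$ in $\mathcal C_b$, and a linear map $Q\mapsto T_Q$ from the real polynomials on $\mathbb R^k$ to $\mathcal C_b$, with the following properties.*

(a) *$\int\exp(\frac12|\operatorname{Tr}\ell|^2)\,d\gamma_N=e^{o(N^2)}$.*

(b) *For each $Q$ and $s>0$ there is $c>0$ such that, for large $N$ and every $A$,*
$$\gamma_N\big(|\operatorname{tr}T_Q-Q(\operatorname{tr}\ell)|>s\ \big|\ A\big)\le e^{-cN^2}.$$

(c) *For small $y\in\mathbb R^k$, with $\tau^y=\tau_{-y\cdot\ell}$,*
$$F(-y\cdot\ell)=-\tfrac12|y|^2,\qquad\tau^y(\ell)=y,\qquad\tau^y(\psi)=0,\qquad\tau^y(T_Q)=Q(y).$$

*Proof.* Choose signed measures $\sigma_1,\dots,\sigma_k$ of mass zero, with densities in $C_c^\infty(J)$, such that $2\mathcal E(\sigma_i,\sigma_j)=\delta_{ij}$. Put
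$$\ell_j(x)=-2\int\log|x-x'|\,d\sigma_j(x')+c_j,$$
where $c_j$ is determined by $\sigma(\ell_j)=0$. The Fourier transform of $\ell_j-c_j$ is a multiple of $\hat\sigma_j(\xi)/|\xi|$. It is bounded and rapidly decreasing, so $\ell_j(A)\in\mathcal C_b$.

With $\mu_y=\sigma+\sum_jy_j\sigma_j$, (G2) gives
$$\mathcal I(\mu)-y\cdot\mu(\ell)+\tfrac12|y|^2=\mathcal E(\mu-\mu_y)+\int\zeta\,d\mu\ \ge0.\tag{5.2}$$
Taking $y=\mu(\ell)$ we get $\mathcal I(\mu)\ge\frac12|\mu(\ell)|^2$, and (a) follows from Varadhan's lemma.

For (b), let $h_0,\dots,h_n$ be polynomials in the $\ell_j(A)$. By the genus expansion,
$$\mathbb E_B\operatorname{tr}\big(h_0(Bh_1B)(Bh_2B)\cdots(Bh_nB)\big)$$
is a sum over non-crossing pairings, up to an error $O(N^{-2})$ uniform in $A$. Each pairing distributes the $h_j$ among $n+1$ normalized traces. At least one gives $\prod_j\operatorname{tr}h_j$. Every other one gives either the same product or a product with fewer non-trivial factors.

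By induction on $n$, each monomial $Q$ therefore admits a polynomial $w$ in $B$ and $\ell$ with $\mathbb E_B\operatorname{tr}w=Q(\operatorname{tr}\ell)+O(N^{-2})$. Let $T_Q$ be the selfadjoint part of $w$ with $B$ replaced by $\vartheta_4(B)$, and extend linearly. The cutoff changes the expectation by $o(1)$. Since $\operatorname{tr}T_Q$ is $CN^{-1/2}$-Lipschitz, (b) follows from (G1).

For small $y$, $\mu_y$ is a probability measure on $[-2,2]$, and it is the only $\mu$ for which (5.2) vanishes. So it is the limiting spectral measure of $A$ under $\gamma_N^{-y\cdot\ell}$. This gives $\tau^y(\ell)=y$, and the formula for $F$ follows by integration. Under this law $B$ is still a GUE matrix independent of $A$, so (b) gives $\tau^y(T_Q)=Q(y)$.

Finally, the joint distribution under $\mu_y$ of functions which are constant on $J$ does not depend on $y$. By Lemma 5.1(b) and asymptotic freeness, $\tau^y(\psi)=\tau_0(\psi)=0$. ∎

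## 6. From double traces to polynomial potentials

For $K,\lambda>0$ put $\psi_\lambda=\psi-\lambda\ell$. For $W\in\mathcal C_b$ consider the probability measure
$$d\nu_N^W\propto\exp\Big\{\tfrac12|\operatorname{Tr}\ell|^2-\tfrac K2|\operatorname{Tr}\psi_\lambda|^2-N\operatorname{Tr}W\Big\}\,d\gamma_N.\tag{6.1}$$
We will show that, up to small errors, this is a polynomial ensemble in other coordinates.

**Proposition 6.1.** *There are $\varepsilon_1\in(0,\varepsilon_0)$ and sets $\mathcal G_N\subset\{\|Z\|\le4\}$ with*
$$\gamma_N^W(\mathcal G_N^c)\le Ce^{-cN}\qquad\text{uniformly for }\|W\|_2\le\varepsilon_1,\tag{6.2}$$
*for which the following holds. Let $K,\lambda,\eta>0$ and $r\in\mathbb N$. Let $(W_Q)_{Q\in\mathcal B}$ be an affine family in $\mathcal C_b$, indexed by a closed ball in a finite-dimensional space. Then there are a selfadjoint smooth $d$-tuple $\Phi$, an affine family $E_Q$ in $\mathcal C_b$, confining polynomials $V_Q$, and $R\geq1$ such that*

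(a) *$\|E_Q\|_r\le\eta$ and $\|(q_j\circ\Phi-t_j)^{[4]}-\psi_j\|_r\le\eta$;*

(b) *$\mu_N^{V_Q}(\|X\|>s)\le de^{-Ns}$ for $s\ge4R$;*

(c) *the total variation distance between $\mu_N^{V_Q}$ and $\Phi_*\nu_N^{W_Q+E_Q}$ is at most $\nu_N^{W_Q+E_Q}(\mathcal G_N^c)+de^{-N}$.*

*Proof.* **Step 1: moving traces into the corner.** Choose real functions $\chi\in C_c^\infty((x_0,2))$ and $\theta\in C_c^\infty((-2,x_0))$, and finitely many real smooth $e_l$ with $\sum_le_l^2=1$. We require
$$\sigma(\operatorname{supp}\theta)<\sigma(\{\chi=1\}),\qquad2\sigma(\operatorname{supp}e_l)<\sigma(\{\theta=1\}),$$
and that all these sets are intervals. Put
$$u_l=\chi(A)B\theta(A)Be_l(A),\qquad S=\sum_lu_l^*u_l.$$
These functions are blind, and $Pu_l=u_l$.

In an eigenbasis of $A$, consider the block of $B$ with columns in $\operatorname{supp}e_l$ and rows in $\{\theta=1\}\setminus\operatorname{supp}e_l$. Consider also the block with columns in $\operatorname{supp}\theta$ and rows in $\{\chi=1\}$. Under $\gamma_N$, (G3) applies to both. So, with probability tending to one, $\|u_lv\|\ge c\|e_l(A)v\|$ for all vectors $v$. Hence $S\ge2c_0$ for some fixed $c_0>0$.

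Let $\mathcal G_N=\{\|Z\|\le4,\ S\ge c_0\}$. For small $\varepsilon_1$ it contains the $2\varepsilon_1$-neighbourhood, in operator norm, of $\{\|Z\|\le3,\ S\ge2c_0\}$. Thus (6.2) follows from (G1) and Proposition 4.1(a).

Take a real smooth $\kappa$ with $x\kappa(x)^2\le1$ for $x\ge0$, and with equality for $x\ge c_0$. Put
$$\hat\psi_j=\sum_lu_l\,\kappa(S)\,(q_j\circ\Psi-t_j-\lambda\ell_j)\,\kappa(S)\,u_l^*,\qquad\Delta=1-S\kappa(S)^2+\sum_i|Z_i-\vartheta_4(Z_i)|.$$
The $\hat\psi_j$ are selfadjoint and blind, and $\hat\psi_j=P\hat\psi_jP$. The function $\Delta$ is smooth and non-negative, and it vanishes on $\mathcal G_N$.

We have $\operatorname{Tr}\hat\psi_j=\operatorname{Tr}\big(S\kappa(S)^2(q_j\circ\Psi-t_j-\lambda\ell_j)\big)$. Moreover, traces of smooth functions are Lipschitz for the trace norm on each ball. So on each ball $|\operatorname{Tr}\hat\psi-\operatorname{Tr}\psi_\lambda|\le C\operatorname{Tr}\Delta$. As both traces are $O(N)$, we get
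$$\tfrac K2\Big||\operatorname{Tr}\hat\psi|^2-|\operatorname{Tr}\psi_\lambda|^2\Big|\le C_1N\operatorname{Tr}\Delta,\tag{6.3}$$
with $C_1$ depending on the ball.

**Step 2: the change of variables.** For $\epsilon,\epsilon'>0$ let $h_\epsilon(x)=h(x)+\epsilon x$, and denote its divided difference by $h_\epsilon[x,x']\geq\epsilon$. Put
$$\rho(x,x')=\frac{\exp(\frac12\ell(x)\cdot\ell(x'))}{h_\epsilon[x,x']},\qquad\mathcal M(H)=-\frac K2\sum_j\hat\psi_jH\hat\psi_j,$$
and define
$$\Phi_1=h_\epsilon(A),\qquad\Phi_2=\Psi_2+\epsilon'\rho(A)\#(e^{\mathcal M}B),\qquad\Phi_i=\Psi_i+\epsilon'Z_i\quad(i\ge3).$$
The exponential series converges in $\mathcal C$, so $\Phi$ is smooth. If first $\epsilon'\to0$ and then $\epsilon\to0$, we have $\Phi\to\Psi$ in $\mathcal C$. We fix $\epsilon$ and $\epsilon'$ so that the second bound in (a) holds.

The operator $e^{\mathcal M}$ acts on the corner and leaves the other entries unchanged. Schur multipliers respect this splitting. Given $X=\Phi(Z)$, we first recover $A=h_\epsilon^{-1}(X_1)$. The matrix $B'=(\epsilon'\rho)^{-1}(A)\#X_2$ agrees with $B$ outside the corner, so all blind functions may be evaluated at $(A,B')$. Then
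$$B=e^{-\mathcal M}\big((\epsilon'\rho)^{-1}(A)\#(X_2-\Psi_2)\big),\qquad Z_i=(X_i-\Psi_i)/\epsilon'.$$
These formulas make sense for every $X$ and define a smooth inverse of $\Phi$.

The map $\Phi$ is triangular in $A,B,Z_3,\dots,Z_d$. For fixed $A$, the component $\Phi_2$ is again triangular in $B-PBP$ and $PBP$. The map $A\mapsto h_\epsilon(A)$ has determinant $\prod_{i,j}h_\epsilon[a_i,a_j]$, and the Schur multiplier has determinant $\prod_{i,j}\rho(a_i,a_j)$. The operator $\mathcal M$ on $H_N$ has trace $-\frac K2|\operatorname{Tr}\hat\psi|^2$. Altogether,
$$\operatorname{Jac}\Phi=(\epsilon')^{(d-1)N^2}\exp\Big\{\tfrac12|\operatorname{Tr}\ell|^2-\tfrac K2|\operatorname{Tr}\hat\psi|^2\Big\}.\tag{6.4}$$

**Step 3: the polynomial.** Choose $R\ge1$ so that $\Phi$ maps the ball of radius $4$ into the ball of radius $R$. Choose $R_1$ so that $\Phi^{-1}$ maps the ball of radius $4R$ into the ball of radius $R_1$. Take $C_1$ from (6.3) for the latter ball, and put
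$$V_Q^0=\Big(\tfrac12\sum_iZ_i^2+W_Q+C_1\Delta\Big)\circ\Phi^{-1}.$$
Approximate this affine family in $\mathcal C$ by an affine family $V_Q^1$ of selfadjoint polynomials, of degree at most $n_1$, say. For large $n$ let
$$V_Q=V_Q^1+\sum_i(x_i/2R)^{2n}.$$

Write $(x/2R)^{2n}=v_n(x)+w_n(x)$, where $v_n$ is obtained by multiplying with a fixed cutoff function which has values in $[0,1]$, equals $1$ on $[-R,R]$, and is supported in $(-2R,2R)$. Then $v_n\to0$ in $C^\infty(\mathbb R)$, while $w_n\ge0$ vanishes on $[-R,R]$. Put
$$E_Q=\Big(\big(V_Q^1-V_Q^0+\sum_iv_n(x_i)\big)\circ\Phi\Big)^{[R_1]}.$$
If $V_Q^1$ is close enough to $V_Q^0$, then (a) holds for all large $n$.

Pull back $\mu_N^{V_Q}$, conditioned on $\|X\|\le4R$, by $\Phi$. By (6.4), its density with respect to $\nu_N^{W_Q+E_Q}$ is proportional to
$$1_{\|\Phi\|\le4R}\,\exp\Big\{\tfrac K2|\operatorname{Tr}\psi_\lambda|^2-\tfrac K2|\operatorname{Tr}\hat\psi|^2-C_1N\operatorname{Tr}\Delta-N\sum_i\operatorname{Tr}w_n(\Phi_i)\Big\}.$$
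By (6.3) this function is at most $1$, and it equals $1$ on $\mathcal G_N$. So (c) will follow from (b).

**Step 4: the norm bound.** Let $x$ be one of the unordered eigenvalues of some $X_i$. Condition on its other eigenvalues $b_2,\dots,b_N$, on its eigenvectors, and on the other matrices. The density of $x$ is then proportional to $\prod_j(x-b_j)^2e^{-N\operatorname{Tr}V_Q}$.

Suppose that $|x|=\|X\|\ge4R$. Replacing $x$ by $x'\in[-1,1]$ is a change of rank one, so it changes $\operatorname{Tr}V_Q^1$ by at most $C|x|^{n_1}$. The extremal property of the Legendre polynomials gives $\int_{-1}^1\prod_j(x'-b_j)^2dx'\ge4^{-N}$. So the conditional density at such an $x$ is at most
$$(4|x|)^{2N}\exp\big\{-N\big((x/2R)^{2n}-1-C|x|^{n_1}\big)\big\}.$$
As $C$ and $n_1$ do not depend on $n$, this is at most $e^{-2N|x|}$ when $n$ is large. Integrating over $|x|>s$ and summing over the $dN$ eigenvalues gives (b). ∎

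## 7. Proof of Theorem 3.2

Fix $K>\|g''(0)\|$. By the Łojasiewicz inequality we can fix $n\ge2$ with $g(x)\ge|x|^{2n-1}$ near $0$. Put $g_\lambda(x)=\lambda^{-2}g(\lambda x)$. This is a polynomial in $(\lambda,x)$, and $g_0$ is the quadratic part of $g$.

Our traces will carry some Gaussian noise, which we have to remove from $g$ beforehand. Let $\Gamma$ be positive definite with $\Gamma^{-1}>g''(0)$. For $u$ near $0$ define
$$g^\Gamma(u)=\max_{x\text{ near }0}\Big[g(x)-\tfrac12\langle x-u,\Gamma^{-1}(x-u)\rangle\Big].$$
The maximum is non-degenerate, so $g_\lambda^\Gamma(u)$, defined in the same way from $g_\lambda$, is smooth in $(u,\lambda,\Gamma)$. We have $g^\Gamma(0)=0$, $g^\Gamma\ge g$ and $g_\lambda^\Gamma(u)=\lambda^{-2}g^\Gamma(\lambda u)$. For $x$ near $0$,
$$g(x)=\min_{u\text{ near }0}\Big[g^\Gamma(u)+\tfrac12\langle x-u,\Gamma^{-1}(x-u)\rangle\Big],\tag{7.1}$$
with a non-degenerate minimum at $u=x-\Gamma\nabla g(x)$.

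**Step 1: a family of ensembles.** Fix $\delta>0$ such that, for $|y|\le2\delta$, Lemma 5.2(c) holds and $\|y\cdot\ell\|_2\le\varepsilon_1/2$. Put
$$\Sigma^y=\Sigma_{-y\cdot\ell}(\psi,\psi),\qquad\Theta^y=(\Sigma^y+K^{-1})^{-1},\qquad m_0(y)=\Sigma^y\Theta^yy,\qquad\Gamma_0=\big((\Sigma^0)^{-1}+K\big)^{-1}.$$
By Lemma 5.1(c), $m_0$ is a local diffeomorphism at $0$. Also $\Gamma_0^{-1}>g''(0)$.

Choose a polynomial $Q_*$ of degree at most $2n$ such that
$$U_*(y)=Q_*(y)+\tfrac12\langle y,\Theta^yy\rangle$$
has the same Taylor expansion up to order $2n$ as $g_0^{\Gamma_0}(m_0(y))+|m_0(y)|^{2n}$. Then $U_*(y)\ge c|y|^{2n}$ near $0$. After adding a large multiple of $|y|^{2n+2}$ to $Q_*$, we have
$$U_*(y)>0\quad(0<|y|\le2\delta),\qquad Q_*(y)\ge1\quad(|y|\ge\delta/2).\tag{7.2}$$

Let $\mathcal P$ be the space of real polynomials on $\mathbb R^k$ of degree at most $2n$ without constant term, and let $\mathcal B$ be its closed unit ball in some norm. For each small $\lambda>0$ apply Proposition 6.1 with
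$$W_Q=\lambda^2T_{Q_*+Q},\qquad\eta=\lambda^3,\qquad r=\lceil1/\lambda\rceil.$$
Write $W=W_Q+E_Q$ and $f=(q\circ\Phi-t)^{[4]}$. We will show that $V=V_Q$ works for suitable $\lambda$ and $Q$.

**Step 2: the effective potential.** By Gaussian linearization, $\nu_N^W$ is the normalized $Z$-marginal of the measure
$$\exp\Big\{-\tfrac{N^2}2|y|^2+Ny\cdot\operatorname{Tr}\ell-\tfrac K2|\operatorname{Tr}\psi_\lambda|^2-N\operatorname{Tr}W\Big\}\,dy\,d\gamma_N(Z)\tag{7.3}$$
on $\mathbb R^k\times H_N^d$. For $|y|\le2\delta$ and $|z|\le2K\delta+1$ consider
$$\mathcal S(y,z)=\lambda^{-2}\Big[\tfrac12|y|^2+F(W-y\cdot\ell+\lambda z\cdot\psi_\lambda)\Big]-\frac{|z|^2}{2K}.$$
Expand $F$ around $-y\cdot\ell$. By Lemma 5.2(c), the terms of order $1$ and $\lambda$ in the bracket vanish. By (F1), $E_Q$ contributes only $O(\lambda)$ to $\mathcal S$ and to each of its derivatives. So, as $\lambda\to0$,
$$\mathcal S(y,z)\to(Q_*+Q)(y)-\langle z,y\rangle-\tfrac12\langle z,(\Sigma^y+K^{-1})z\rangle.$$
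Here and in (7.4) the convergence holds with all derivatives, uniformly in $Q\in\mathcal B$.

For small $\lambda$, the function $\mathcal S$ is therefore strictly concave in $z$, with a smooth critical point $z(y)\to-\Theta^yy$. Put
$$W^y=W-y\cdot\ell+\lambda z(y)\cdot\psi_\lambda,\qquad U(y)=\mathcal S(y,z(y)),\qquad m(y)=\lambda^{-1}\tau_{W^y}(f),$$
and, with $\Sigma=\Sigma_{W^y}$,
$$\Gamma(y)=\Sigma(f,f)-\Sigma(f,\psi_\lambda)\big(K^{-1}+\Sigma(\psi_\lambda,\psi_\lambda)\big)^{-1}\Sigma(\psi_\lambda,f).$$
For small $\lambda$ we have $\|W^y\|_2\le\varepsilon_1$. Since $\tau^y(\psi)=0$ and $f-\psi=O(\lambda^3)$, we also have $\tau_{W^y}(f)=-\lambda\Sigma^yz(y)+O(\lambda^2)$. Hence
$$U\to U_*+Q,\qquad m\to m_0,\qquad\Gamma(y)\to\Sigma^y-\Sigma^y\Theta^y\Sigma^y.\tag{7.4}$$
At $y=0$ the last limit is $\Gamma_0$.

The equation for the critical point reads $\tau_{W^y}(\psi_\lambda)=\lambda z(y)/K$. Completing the square, we can thus write (7.3), for $|y|\le\delta$, as
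$$e^{-\lambda^2N^2U(y)}\,e^{-N^2(F_N-F)(W^y)}\,e^{-\frac K2|\operatorname{Tr}\psi_\lambda-N\tau_{W^y}(\psi_\lambda)|^2}\,d\gamma_N^{W^y}\,dy.$$
The third factor is a bounded continuous function of a vector to which (F3) applies. For fixed $\lambda$ and $Q$, (F2) and (F3) give the following, uniformly for $|y|\le\delta$.

**(L1)** The $y$-marginal of (7.3) has density $a_N(y)e^{-\lambda^2N^2U(y)}$. Here $\log a_N$ is bounded, and $a_N(y_N)/a_N(y)\to1$ whenever $y_N\to y$.

**(L2)** Given $y$, the law of $Z$ has a bounded density with respect to $\gamma_N^{W^y}$. For each tuple $p$ in $\mathcal C_b$, the vector $\operatorname{Tr}p-N\tau_{W^y}(p)$ converges under this law, with all moments, to a centred Gaussian vector whose covariance is continuous in $y$. For $p=f$ this covariance is $\Gamma(y)$.

**Step 3: the choice of $Q$.** For small $\lambda$, the map $m$ is a diffeomorphism from a fixed neighbourhood of $0$ onto a set containing a fixed ball around $0$. Put $y_0=m^{-1}(0)$ and $\Gamma=\Gamma(y_0)$. Then $y_0\to0$ and $\Gamma\to\Gamma_0$ as $\lambda\to0$.

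Let $\mathcal J_\lambda(Q)\in\mathcal P$ be the Taylor polynomial of order $2n$ at $0$, without its constant term, of
$$U(m^{-1}(u))-g_\lambda^\Gamma(u)-|u|^{2n}.$$
The map $\mathcal J_\lambda$ is continuous on $\mathcal B$. By (7.4) and the choice of $Q_*$, it converges uniformly to the map which sends $Q$ to the Taylor polynomial of $Q\circ m_0^{-1}$. This limit is a linear automorphism of $\mathcal P$. By Brouwer's theorem, $\mathcal J_\lambda$ has a zero $Q_\lambda$ for small $\lambda$, and $Q_\lambda\to0$.

We take $Q=Q_\lambda$. Then, uniformly in $\lambda$,
$$U(m^{-1}(u))=U(y_0)+g_\lambda^\Gamma(u)+|u|^{2n}+O(|u|^{2n+1}).\tag{7.5}$$
As $g_\lambda^\Gamma\ge0$, the point $y_0$ is the only minimizer of $U$ in a neighbourhood of $0$ which does not depend on $\lambda$. Since $U\to U_*$, (7.2) shows that for small $\lambda$ it is the only minimizer on $|y|\le\delta$. Moreover $U(y_0)\to0$.

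**Step 4: large $y$ do not contribute.** Omit the last two terms in the exponent of (7.3). The resulting measure does not depend on $\lambda$, and by Lemma 5.2(a) its mass is $e^{o(N^2)}$. Given $A$, it makes $B$ a GUE matrix and $y$ a Gaussian vector with mean $\operatorname{tr}\ell$ and covariance $N^{-2}$. By Lemma 5.2(b), outside a set of mass $e^{-cN^2}$ we have
$$|y-\operatorname{tr}\ell|\le\delta/2,\qquad|\operatorname{tr}T_{Q_*}-Q_*(\operatorname{tr}\ell)|\le1/2.$$
If in addition $|y|\ge\delta$, then (7.2) gives $\operatorname{tr}T_{Q_*}\ge1/2$.

The omitted term with $K$ is non-positive, and $\|W-\lambda^2T_{Q_*}\|_0=o(\lambda^2)$. So, for small $\lambda$ and large $N$, the mass of $\{|y|\ge\delta\}$ under (7.3) is at most
$$e^{-cN^2+C\lambda^2N^2}+e^{-\lambda^2N^2/3+o(N^2)}\le e^{-\lambda^2N^2/4}.$$
By (L1), the total mass is at least $e^{-\lambda^2N^2U(y_0)+o(N^2)}$.

We now fix $\lambda$ so small that all of the above holds and $U(y_0)<1/8$, and we normalize (7.3). Then $y$ lies in any given neighbourhood of $y_0$ with probability $1-O(e^{-cN^2})$. By (L2) and (6.2), $\nu_N^W(\mathcal G_N^c)\le Ce^{-cN}$. Proposition 6.1(c) now gives a coupling with $X_N\sim\mu_N^{V_Q}$ such that
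$$X_N=\Phi(Z)\quad\text{and}\quad\|Z\|\le4\qquad\text{with probability }1-O(e^{-cN}).\tag{7.6}$$
By Proposition 6.1(b) and the Cauchy-Schwarz inequality, the exceptional event is negligible for all moments of traces.

**Step 5: the limit laws.** For a selfadjoint polynomial $p$ put $\tilde p=(p\circ\Phi)^{[4]}$. By (L2) and (7.6), $\operatorname{tr}p(X_N)$ converges to $\varphi_1(p)=\tau_{W^{y_0}}(\tilde p)$. We have $\varphi_1(q)-t=\lambda m(y_0)=0$. This proves the first assertion.

For the second, put $u=\lambda m(y)$ for $y$ near $y_0$. By (L2) and (7.6), the law of $\operatorname{Tr}q(X_N)-Nt$ has bounded Lipschitz distance $o(1)$ from that of $Nu+\xi$. Here $\xi$ is an independent centred Gaussian vector with covariance $\Gamma$.

By (L1) and (7.5), the density of $u$ near $0$ is proportional to
$$b_N(u)\exp\big\{-N^2\big(g^\Gamma(u)+O(|u|^{2n})\big)\big\},$$
where $b_N$ has the same properties as $a_N$. The integral of this function is at least $cN^{-k}$. Choose $\beta$ with $\frac2{2n}<\beta<\frac2{2n-1}$. Since $g^\Gamma(u)\ge|u|^{2n-1}$, the region $|u|>N^{-\beta}$ is negligible. On the remaining region $N^2|u|^{2n}\to0$ and $b_N(u)/b_N(0)\to1$ uniformly.

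So, up to $o(1)$ in total variation, $u$ has the density proportional to $e^{-N^2g^\Gamma}$ on a small fixed ball. With this law for $u$, the density of $u+\xi/N$ at a point $x$ near $0$ is proportional to
$$\int\exp\Big\{-N^2\Big(g^\Gamma(u)+\tfrac12\langle x-u,\Gamma^{-1}(x-u)\rangle\Big)\Big\}du=N^{-k}\big(c(x)+o(1)\big)e^{-N^2g(x)}.$$
This follows from (7.1) and Laplace's method. It holds uniformly in $x$, with $c(x)$ continuous and positive. Both $u+\xi/N$ and $Y_N$ tend to $0$ in probability, so the total variation distance of their laws tends to zero. This proves the second assertion.

Finally, assume $g''(0)>0$. Since $g^\Gamma\ge g$, the minimum of $U$ is non-degenerate. By (L1), $N(y-y_0)$ converges with all moments to a centred Gaussian vector. For a tuple $p$ of selfadjoint polynomials write
$$\operatorname{Tr}\tilde p-N\varphi_1(p)=N\big(\tau_{W^y}(\tilde p)-\tau_{W^{y_0}}(\tilde p)\big)+\big(\operatorname{Tr}\tilde p-N\tau_{W^y}(\tilde p)\big).$$
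By smoothness in $y$ and (L2), the two terms converge jointly, with all moments, to independent Gaussian vectors. Together with (7.6) this gives a second order limit distribution. The second assertion identifies the covariance of $\operatorname{Tr}q$ as $g''(0)^{-1}$. ∎

## 8. Proofs of the corollaries

*Proof of Corollary 3.3.* To see that (2) implies (1), apply Theorem 3.2 with $g(x)=\frac12\langle x,\Sigma^{-1}x\rangle$.

Assume (1). We first recall, following [MSW], why $\varphi_1$ is faithful. The set
$$\mathcal N=\{p:\varphi_1(p^*p)=0\}=\{p:\varphi_1(pb)=0\text{ for all polynomials }b\}$$
is a two-sided ideal. Applying (3.2) to $pb$, with $p\in\mathcal N$, shows that $(\varphi_1\otimes\mathrm{id})\partial_ip\in\mathcal N$. If $p\neq0$, iterate this along the letters of a word of top degree in $p$. This produces a non-zero constant in $\mathcal N$, which is impossible. So $\mathcal N=0$.

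Let $f=c\cdot q$ with $c\ne0$. If $\varphi_2(f,f)=0$, then $\varphi_2(\cdot,f)=0$ by the Cauchy-Schwarz inequality. Then (3.3) gives $D_if\in\mathcal N$ for all $i$, contrary to independence. Thus $\Sigma$ is positive definite.

By convexity, $t$ lies in the closure of $\Omega(q)$. If it lay on the boundary, some $f=c\cdot q$ with $c\ne0$ would satisfy $\operatorname{tr}f(M)\ge\varphi_1(f)$ for all matrix tuples $M$. Taking $M=X_N-sDf(X_N)$, we get $\varphi_1(f(x-sDf))\ge\varphi_1(f)$ for all real $s$. Differentiating at $s=0$ gives $\sum_i\varphi_1((D_if)^2)=0$, which again contradicts independence. ∎

*Proof of Corollary 3.4.* In (1), the polynomial $g$ satisfies the assumptions of Theorem 3.2. Restricting it to the axes shows that $w_j\le1/2$. So multiplying the $j$-th coordinate by $N^{2w_j-1}$ is a contraction. It takes $NY_N$ to a vector with density proportional to $e^{-g}$, and the claim follows.

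For (2), extend $q$ by $l+1$ further polynomials to an independent tuple $q'$. The projection of $\Omega(q')$ to $\mathbb R^k$ is open and convex, and has the same closure as $\Omega(q)$. So it equals $\Omega(q)$, and $t$ lifts to a point of $\Omega(q')$.

Let $G:\mathbb R^{l+1}\to\mathbb R^k$ be a homogeneous polynomial map of degree $n$, and let $L>0$. Apply (1) to
$$g(x,v)=L|x-G(v)|^2+\sum_{j=0}^lv_j^{2n},$$
with weight $1/2$ for $x$ and weight $1/(2n)$ for $v$. The limit of $\operatorname{Tr}q(X_N)-Nt$ is $G(v)$ plus an independent Gaussian vector with covariance $1/(2L)$. Here the $v_j$ are independent, with density proportional to $e^{-v^{2n}}$.

Given a polynomial map $G_0(s)=\sum_ac_as^a$ with $c_a\in\mathbb R^k$, take $n\geq2$ even and at least $2\deg G_0$, and put
$$G(v)=\sum_ac_a\,v_0^{2a}\Big(\frac{v_1^2+\dots+v_l^2}{l\,\mathbb Ev_1^2}\Big)^{n/2-a}.$$
As $L,l\to\infty$, the limit law tends to that of $G_0(v_0^2)$, by the law of large numbers. As $n\to\infty$, this in turn tends to the law of $G_0(v^2)$, with $v$ uniform on $[-1,1]$. Every probability measure on $\mathbb R^k$ is the law of a measurable function of $v^2$, and such a function is a limit in probability of polynomials in $v^2$. ∎
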